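# A Short Proof, With a Correction, of the Bias and Variance Formulas for Higher-Order Diffusion Estimators

Claude

*Autonomous unpublished manuscript*

The main theorem of Fan and Zhang (2003) gives the asymptotic bias and variance of local polynomial drift and diffusion estimators built from $k$th-order differences. We give a short proof for stationary, nondegenerate scalar diffusions with continuous coefficients of linear growth, assumed locally smooth for the bias. The proof needs no mixing rate and no bound on transition densities. It also shows that the printed statement requires correction. With $n$ observations, time step $\Delta$, and bandwidth $h$, we add the condition $n\Delta\to\infty$, and also $nh\Delta\to\infty$ for the bias of even-degree fits. Examples show that neither can be dropped. The published bias formulas then hold, and the published variances hold if $k=1$ or $h=o(\Delta^{1/2})$. For larger bandwidths they can fail, and the same proof supplies the correct constants. In particular, the drift estimator has no variance inflation when $h/\Delta^{1/2}\to\infty$.

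KEY WORDS: Local polynomial regression; Overlapping increments; Reversibility; Stochastic differential equation; Variance inflation.

## 1. INTRODUCTION

Suppose that a stationary solution of

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t \tag{1}$$

is recorded at $n$ times spaced $\Delta$ apart, where $W$ is a standard Brownian motion, and that $\mu$ and $\sigma^2$ are to be estimated at a point $x_0$. The usual method smooths the increments, or their squares, against the current state with a bandwidth $h$.

Stanton (1997) reduced the discretization error of this method by combining increments over two or three steps. Fan and Zhang (2003), henceforth FZ, extended the scheme to every order $k$ and to local polynomial fits of every degree $q$. Their main result, Theorem 4, states that the discretization bias is of order $\Delta^k$, while the variance is multiplied by a factor that grows almost like $4^k$. Fan (2005) surveyed this work. For first-order differences, Bandi and Phillips (2003) and Aït-Sahalia and Park (2016) developed a limit theory that also covers nonstationary processes. Zheng et al. (2026) used the higher-order differences for policy evaluation. For general $k$ and $q$, we know of no proof of the theorem other than the original one.

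That proof has several layers. It uses Vandermonde determinants and a recursion for the coefficients, and seven moment expansions for the conditional variances. It then splits two covariance series by means of a mixing condition and a transition density bound, and it refers to Fan and Gijbels (1996) for the expansion of the design matrix. We replace these layers by three steps, which treat drift and diffusion together.

1. The discretization error is a $k$th finite difference.
2. By reversibility, the variance of a sample average is at most its diagonal term plus the variance of a time average. One application of Itô's formula bounds the latter.
3. The weighted regression errors are exactly uncorrelated at lags $k$ and beyond. One Gaussian covariance gives all the remaining lags.

The third step shows that the lags $1,\dots,k-1$, which FZ discard, are not always negligible. Their theorem is therefore false in part of its printed range, and it also omits conditions on the time span. We prove a corrected theorem for all $k$ and $q$, with no restriction on the ratio $h/\Delta^{1/2}$, and justify each correction by an example.

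The tools are classical. The generator expansion follows Stanton (1997), and the equivalent kernel follows Fan and Gijbels (1996). The finite correlation range of overlapping forecast errors is familiar from Hansen and Hodrick (1980). For autocovariances of reversible processes, see Kipnis and Varadhan (1986) and Geyer (1992), and for a related comparison of sums with time integrals, see Altmeyer and Chorowski (2018). Turning a time average into a stochastic integral is standard (Kutoyants 2004).

Section 2 states the results, Section 3 gives the examples, and Section 4 concludes. The proofs are in the Appendix.

## 2. HIGHER-ORDER APPROXIMATIONS

Fix integers $k\ge1$ and $q\ge0$. We use the following conditions.

**(C1)** The solution of (1) stays in an open interval $I\ni x_0$ and is stationary with density $p$. On $I$, the functions $\mu$ and $\sigma$ are continuous, $\sigma>0$, and $|\mu(x)|+\sigma(x)\le C(1+|x|)$.

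**(C2)** The kernel $K$ is a symmetric probability density that is bounded and has bounded support.

**(C3)** As $n\to\infty$, we have $h\to0$, $\Delta\to0$, $nh\to\infty$, and $n\Delta\to\infty$.

Throughout, $C$ is a generic constant, $E_x$ denotes expectation given $X_0=x$, and $(\mathcal F_t)$ is the underlying filtration. Write $P_tf(x)=E_xf(X_t)$ and $\mathcal Lf=\mu f'+\sigma^2f''/2$.

Besides Itô calculus, we use the following textbook consequences of (C1). The process is Markov and ergodic, each $P_t$ is a self-adjoint contraction on $L^2(p)$, and $p$ is proportional to $\sigma^{-2}\exp(\int2\mu/\sigma^2)$ (Itô and McKean 1965, chaps. 4 and 6). In particular,

$$\mathcal Lf=(\sigma^2pf')'/(2p). \tag{2}$$

Also, for each integer $j\ge1$, uniformly in $t\le1$ and in $x$ near $x_0$,

$$E_x|X_t-x|^{2j}\le C_jt^j \tag{3}$$

(Karatzas and Shreve 1991, prob. 5.3.15).

### 2.1 Conditional Means and Variance Inflation Factors

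Let $r\in\{1,2\}$ select the target, $\theta_1=\mu$ or $\theta_2=\sigma^2$, and put $N=n-k$. For $0\le i<N$, the responses of FZ are

$$Y_i=\frac1\Delta\sum_{j=1}^ka_j\,(X_{(i+j)\Delta}-X_{i\Delta})^r,\qquad a_j=\frac{(-1)^{j+1}}{j}\binom kj .$$

Their regression function is $m(x)=E_xY_0$. With $f_x(y)=(y-x)^r$, define

$$D(x)=\frac{(-1)^{k+1}}{k+1}\,(\mathcal L^{k+1}f_x)(x).$$

**Theorem 1.** Assume (C1), and let $\mu$ and $\sigma^2$ be of class $C^{2k+2}$ near $x_0$. Then, as $\Delta\to0$, uniformly for $x$ near $x_0$,

$$m(x)=\theta_r(x)+D(x)\Delta^k+O(\Delta^{k+1}).$$

The variances are governed by the numbers

$$\gamma_r(\ell)=\sum_{i=\ell+1}^k\sum_{j=1}^ka_ia_j\min(i-\ell,j)^r,\qquad 0\le\ell<k. \tag{4}$$

The variance inflation factors of FZ are $V_r(k)=\gamma_r(0)$. They are positive, because $\{\min(i^r,j^r)\}$ is a nonsingular Brownian covariance matrix. The next theorem helps to interpret the main result but is not needed for its proof.

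**Theorem 2.** (a) As $k\to\infty$, $V_1(k)\sim4^k/(\pi^{1/2}k^{5/2})$. For $k\ge2$,

$$V_2(k)=\frac{\binom{2k}k-k-1}{k-1}.$$

(b) For every $k$, $\gamma_1(0)+2\sum_{\ell=1}^{k-1}\gamma_1(\ell)=1$.

The formula for $V_2(k)$ is due to FZ, who also determined the growth of $V_1(k)$ to within a factor of 5.

### 2.2 Asymptotic Bias and Variance

Put $U_i=(X_{i\Delta}-x_0)/h$, $v(u)=(1,u,\dots,u^q)^T$, and $e_1=v(0)$. Define

$$A_n(g)=\frac1{Nh}\sum_{i=0}^{N-1}g(U_i),\qquad S_n=A_n(vv^TK),\qquad S=\int vv^TK .$$

The local polynomial estimator of degree $q$ is

$$\hat\theta_r=\sum_iw_iY_i,\qquad w_i=(Nh)^{-1}e_1^TS_n^{-1}v(U_i)K(U_i).$$

Its error is $\hat\theta_r-\theta_r(x_0)=b_n+\xi_n$, where

$$b_n=\sum_iw_i\,m(X_{i\Delta})-\theta_r(x_0),\qquad \xi_n=\sum_iw_i\{Y_i-m(X_{i\Delta})\}.$$

As in Section A.4 of FZ, the *bias* is $b_n$. The *asymptotic variance* is the variance of $\tilde\xi_n$, the variable obtained from $\xi_n$ on replacing $S_n$ by its limit $p(x_0)S$.

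Let $K^*=e_1^TS^{-1}vK$ be the equivalent kernel, and let $\kappa_j=\int u^jK^*(u)\,du$. In the notation of FZ,

$$\kappa_{q+1}=e_1^TS^{-1}c_q,\qquad \kappa_{q+2}=e_1^TS^{-1}\tilde c_q,\qquad \int K^{*2}=e_1^TS^{-1}S^*S^{-1}e_1 .$$

With $Z$ standard normal, set

$$\rho(\tau)=\frac{E\int K^*(u)K^*(u+\tau Z)\,du}{\int K^{*2}},\qquad \rho(\infty)=0 .$$

The autocorrelation of $K^*$ is continuous and has bounded support, so $\rho$ is continuous on $[0,\infty]$. Clearly $\rho(0)=1$. Finally, put

$$V_r(k,\tau)=V_r(k)+2\sum_{\ell=1}^{k-1}\gamma_r(\ell)\,\rho(\tau\sqrt\ell),\qquad \tau_n=\frac{\sigma(x_0)\Delta^{1/2}}h . \tag{5}$$

**Theorem 3.** Assume (C1)–(C3), and let $r\in\{1,2\}$. Then $\hat\theta_r$ is well defined with probability tending to 1, and the following statements hold.

(a) Let $\mu$ and $\sigma^2$ have $\max(q+1,2k+2)$ continuous derivatives near $x_0$. For odd $q$, put

$$d=q+1,\qquad \beta=\frac{\kappa_{q+1}}{(q+1)!}\,\theta_r^{(q+1)}(x_0).$$

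For even $q$, assume also that $\theta_r$ is $C^{q+2}$ near $x_0$, that $nh^3\to\infty$, and that $nh\Delta\to\infty$, and put

$$d=q+2,\qquad \beta=\frac{\kappa_{q+2}}{(q+2)!}\Big\{\theta_r^{(q+2)}(x_0)+(q+2)\,\theta_r^{(q+1)}(x_0)\frac{p'(x_0)}{p(x_0)}\Big\}.$$

Then

$$b_n=D(x_0)\Delta^k+O(\Delta^{k+1})+\beta h^d+o_P(h^d), \tag{6}$$

where the $O$ bound holds with probability tending to 1.

(b) Put

$$\lambda_n^2=\frac{r\,\sigma^{2r}(x_0)\int K^{*2}}{nh\,\Delta^{2-r}\,p(x_0)}.$$

Then $\xi_n=\tilde\xi_n+o_P(\lambda_n)$, $E\tilde\xi_n=0$, and

$$\operatorname{var}(\tilde\xi_n)=\lambda_n^2\{V_r(k,\tau_n)+o(1)\}. \tag{7}$$

In particular, if $k=1$ or $h=o(\Delta^{1/2})$, then

$$\operatorname{var}(\tilde\xi_n)=\lambda_n^2V_r(k)\{1+o(1)\}. \tag{8}$$

Formula (6) comprises displays (23), (24), (26), and (27) of FZ. Formula (8) comprises their displays (25) and (28).

*Remark 1.* Condition (C1) describes the stationary diffusion setting for which FZ refer to Wong (1971) and Banon (1978). Their $G_2$ mixing condition and their assumptions on transition densities are not used. The $2k+2$ derivatives make explicit the unspecified regularity under which they expand the generator. The conditions $n\Delta\to\infty$ and $nh\Delta\to\infty$ are additions. The second follows from their condition $nh^3\to\infty$ whenever $h=O(\Delta^{1/2})$.

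*Remark 2.* If $h/\Delta^{1/2}\to\infty$, then $\tau_n\to0$, and Theorem 2(b) gives $V_1(k,\tau_n)\to1$. In this range, the drift estimators of all orders have the same asymptotic variance.

## 3. EXAMPLES

Let $X$ be the stationary Ornstein–Uhlenbeck process $dX_t=-X_t\,dt+dW_t$, and let $x_0=0$. This process meets the hypotheses of FZ, with a transition density bound that is uniform in the lag for each $\Delta$. No diffusion has a bound that is also uniform in $\Delta$, because the law of $X_\Delta$ given $X_0=x$ concentrates at $x$. Such uniformity is what the covariance bounds in their Section A.4 would require.

### 3.1 The Bandwidth Range

FZ assert (8) for the drift when $h=O(\Delta^{1/2})$, and for the squared diffusion when $h=O(\Delta^{1/4})$. Take $k=2$, so that $(a_1,a_2)=(2,-1/2)$ and $\gamma_1(1)=\gamma_2(1)=-3/4$. Then

$$V_1(2,\tau)=\tfrac52-\tfrac32\rho(\tau),\qquad V_2(2,\tau)=3-\tfrac32\rho(\tau).$$

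By Plancherel's identity, $\rho(\tau)$ is a positive multiple of $\int|\widehat{K^*}(z)|^2e^{-\tau^2z^2/2}\,dz$, so it is positive for every finite $\tau$. Hence, for $k=2$ and under (C1)–(C3), formula (8) holds *if and only if* $h=o(\Delta^{1/2})$.

For instance, let $\Delta=n^{-1/2}$. Both printed variances fail at $h=\Delta^{1/2}$. At $h=\Delta^{1/4}$, the factor for $\sigma^2$ is $3/2$ rather than 3.

### 3.2 The Time Span

The printed hypotheses allow $n\Delta$ to remain bounded. In that case the path stays above 1 during the entire record with probability bounded away from 0, and on this event the estimator at 0 is undefined.

For even $q$, the conditions $n\Delta\to\infty$ and $nh^3\to\infty$ still do not imply (6). With $q=0$ and $r=k=1$, formula (6) would read $b_n=O(\Delta^2)+o_P(h^2)$. Section A.4 gives a design that satisfies both conditions and has $\Delta=o(h^2)$, but for which $b_n/h^2$ has a nondegenerate normal limit.

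## 4. CONCLUSION

For stationary scalar diffusions satisfying the conditions of Theorem 3, the bias and variance of higher-order estimators follow from a finite difference, a comparison with a time average, and a Gaussian covariance. The cost of a higher order depends on $\tau_n$, the size of one step of the process relative to the bandwidth. When $\tau_n\to\infty$, the cost is the nearly exponential inflation found by Fan and Zhang. When $\tau_n\to0$, the inflation disappears for the drift. Formula (5) covers these cases and all those in between.

## APPENDIX: PROOF OF THEOREMS

### A.1 Proof of Theorem 1

Choose a smooth function $\chi$ that equals 1 near $x_0$ and has compact support in the interval where the coefficients are $C^{2k+2}$. For $x$ close to $x_0$, we have $|(1-\chi(y))f_x(y)|\le C|y-x|^{2k+4}$. By (3), replacing $f_x$ by $\chi f_x$ therefore changes $P_tf_x(x)$ by $O(t^{k+2})$.

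Apply Dynkin's formula, $P_t\phi=\phi+\int_0^tP_s\mathcal L\phi\,ds$, to the compactly supported $C^2$ functions $\phi=\mathcal L^l(\chi f_x)$, $0\le l\le k+1$. Since $f_x(x)=0$, we obtain, uniformly in $x$,

$$P_tf_x(x)=\sum_{l=1}^{k+1}\frac{t^l}{l!}\,\mathcal L^lf_x(x)+O(t^{k+2}).$$

The $k$th difference $\sum_{j=0}^k(-1)^{k-j}\binom kj j^{\,l-1}$ equals 0 for $1\le l\le k$ and equals $k!$ for $l=k+1$. Thus $\sum_{j=1}^ka_jj^l$ equals 1 for $l=1$, equals 0 for $2\le l\le k$, and equals $(-1)^{k+1}k!$ for $l=k+1$. Substitute into $m(x)=\Delta^{-1}\sum_ja_jP_{j\Delta}f_x(x)$, and note that $\mathcal Lf_x(x)=\theta_r(x)$. ∎

### A.2 Proof of Theorem 2

Let $k\ge2$. The identity $\sum_{i=0}^l(-1)^i\binom ki=(-1)^l\binom{k-1}l$, used with $k$ and with $k-1$, gives

$$\sum_{i<j}ia_i=1-\frac{j^2a_j}k,\qquad \sum_{i<j}i^2a_i=-\frac{j^2(j-1)a_j}{k-1}.$$

Inserting these into $V_r(k)=\sum_ja_j(j^ra_j+2\sum_{i<j}i^ra_i)$ yields

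$$V_1(k)=\sum_{j=1}^k\binom kj^2\Big(\frac1j-\frac2k\Big)+2\sum_{j=1}^ka_j,\qquad V_2(k)=\sum_{j=1}^k\binom kj^2\,\frac{k+1-2j}{k-1}.$$

In the second formula, add and subtract the term $j=0$, and then average the terms $j$ and $k-j$. Since $\sum_{j=0}^k\binom kj^2=\binom{2k}k$, this evaluates $V_2(k)$. The same averaging gives

$$V_1(k)=\sum_{j=1}^{k-1}\binom kj^2\frac{(k-2j)^2}{2kj(k-j)}+O(2^k).$$

The hypergeometric law $\binom kj^2/\binom{2k}k$ has mean $k/2$ and variance $k^2/\{4(2k-1)\}$. For each $\delta>0$, it puts exponentially small mass on $|j/k-1/2|>\delta$. We may therefore replace $j(k-j)$ by $k^2/4$, which gives $V_1(k)\sim\binom{2k}k/k^2$. Stirling's formula completes part (a).

For part (b), let $Z_1,Z_2,\dots$ be independent standard normal variables. The $\gamma_1(\ell)$ are the autocovariances of the moving average $\sum_ja_j(Z_{i+1}+\dots+Z_{i+j})$. Their sum over all lags is the squared sum of its coefficients, $(\sum_jja_j)^2=1$. ∎

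### A.3 Proof of Theorem 3

We need one lemma for the design and one for the errors. Both assume (C1) and (C3), and in both $g$ is a bounded measurable function with bounded support.

**Lemma A.1.** We have $A_n(g)=p(x_0)\int g+o_P(1)$. If, in addition, $\int g=0$, $p$ is differentiable at $x_0$, $nh^3\to\infty$, and $nh\Delta\to\infty$, then

$$A_n(g)=h\,p'(x_0)\int ug(u)\,du+o_P(h).$$

*Proof.* Put $T=N\Delta$, $f(x)=h^{-1}g\{(x-x_0)/h\}$, and

$$\bar f=EA_n(g)=\int g(u)\,p(x_0+hu)\,du .$$

The mean $\bar f$ has the asserted expansion in each case. It therefore suffices to prove that

$$\operatorname{var}A_n(g)=O\{(nh)^{-1}+h/T\}+o(1)\,\bar f^{\,2}. \tag{A.1}$$

Because the $P_t$ are self-adjoint contractions, the function

$$c(t)=\operatorname{cov}\{f(X_0),f(X_t)\}=\|P_{t/2}(f-\bar f)\|_{L^2(p)}^2$$

is nonnegative and nonincreasing. Comparing a sum with an integral, we get

$$\operatorname{var}A_n(g)=\frac{c(0)}N+\frac2N\sum_{\ell=1}^{N-1}\Big(1-\frac\ell N\Big)c(\ell\Delta)\le\frac C{nh}+\frac2T\int_0^T\Big(1-\frac tT\Big)c(t)\,dt .$$

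The last term is the variance of $T^{-1}\int_0^Tf(X_t)\,dt$.

To bound it, fix a compact interval $J\subset I$ with $x_0$ in its interior. Put $\omega=1_J/\int_Jp$, and define

$$F(x)=\int_{y<x}(f-\bar f\omega)(y)\,p(y)\,dy,\qquad \phi(x)=\int_{x_0}^x\frac{2F}{\sigma^2p}.$$

For small $h$, the function $F$ vanishes outside $J$. It is bounded uniformly in $h$, and $|F|\le|\bar f|$ outside an interval of length $O(h)$. Hence $\int\phi'^2$ and $\sup\phi^2$ are both $O(h+\bar f^{\,2})$.

By (2), $\mathcal L\phi=f-\bar f\omega$ almost everywhere. Itô's formula applies because $\phi'$ is Lipschitz, and it gives

$$\frac1T\int_0^Tf(X_t)\,dt=\frac{\bar f}T\int_0^T\omega(X_t)\,dt+\frac{\phi(X_T)-\phi(X_0)}T-\frac1T\int_0^T(\sigma\phi')(X_t)\,dW_t . \tag{A.2}$$

Since $\omega$ is fixed, the first term on the right has variance $o(1)\bar f^{\,2}$ by the mean ergodic theorem. The other two have second moments $O\{(h+\bar f^{\,2})/T\}$. This proves (A.1). ∎

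Write $\sigma_0=\sigma(x_0)$, and define the standardized errors and their weighted sum by

$$\varepsilon_i=\sigma_0^{-r}\Delta^{1-r/2}\{Y_i-m(X_{i\Delta})\},\qquad G_n(g)=(Nh)^{-1/2}\sum_ig(U_i)\varepsilon_i .$$

**Lemma A.2.** We have $EG_n(g)=0$. If $\tau_n\to\tau\in[0,\infty]$, then, with the convention $g(\pm\infty)=0$,

$$\operatorname{var}G_n(g)\to r\,p(x_0)\Big\{\gamma_r(0)\int g^2+2\sum_{\ell=1}^{k-1}\gamma_r(\ell)\,E\int g(u)\,g(u+\tau\sqrt\ell Z)\,du\Big\}.$$

*Proof.* The variable $g(U_i)\varepsilon_i$ is $\mathcal F_{(i+k)\Delta}$-measurable and has mean 0 given $\mathcal F_{i\Delta}$. Terms $k$ or more steps apart are therefore uncorrelated. By stationarity,

$$\operatorname{var}G_n(g)=\Gamma_0+2\sum_{\ell=1}^{k-1}\Big(1-\frac\ell N\Big)\Gamma_\ell,\qquad \Gamma_\ell=\int g(u)\,E_{x_0+hu}\{g(U_\ell)\varepsilon_0\varepsilon_\ell\}\,p(x_0+hu)\,du . \tag{A.3}$$

Start the process at $x=x_0+hu$, with $u$ in a fixed bounded interval, and put $B_j=W_{j\Delta}/\Delta^{1/2}$. For every $\delta>0$, condition (C1) gives $|\sigma(y)-\sigma_0|\le\delta+C_\delta|y-x_0|$. Hence (1), (3), and the Burkholder–Davis–Gundy inequality show that, uniformly in $u$,

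$$\frac{X_{j\Delta}-x}{\sigma_0\Delta^{1/2}}-B_j\to0\quad\text{in }L^4,\qquad j\le2k. \tag{A.4}$$

Let $\eta_\ell$ be $\sum_ja_j(B_{\ell+j}-B_\ell)^r$ minus its mean. It is independent of $\mathcal F_{\ell\Delta}$. Centering given $\mathcal F_{\ell\Delta}$ is a contraction in $L^2$, so (A.4) implies that $\varepsilon_\ell-\eta_\ell\to0$ in $L^2$ for $\ell<k$, uniformly in $u$.

In particular, $E_x\varepsilon_0^2\le C$. By the Cauchy–Schwarz inequality and stationarity, $|\Gamma_\ell|\le\Gamma_0\le C\int g^2$. Thus, on functions supported in a fixed interval, the variance and its asserted limit are uniformly bounded quadratic forms in $g\in L^2$. By approximation, we may assume that $g$ is continuous.

If $(A,A')$ is a Gaussian pair with $EA'=0$, then $\operatorname{cov}(A^r,A'^r)=r\operatorname{cov}(A,A')^r$ for $r=1,2$. Given $\mathcal F_{\ell\Delta}$, the pair $(B_i,\,B_{\ell+j}-B_\ell)$ is of this kind. Its covariance is $\min(i-\ell,j)$ if $i>\ell$ and 0 otherwise. Therefore

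$$E(\eta_0\eta_\ell\mid\mathcal F_{\ell\Delta})=r\gamma_r(\ell).$$

For $\ell\ge1$, (A.4) gives $U_\ell=u+\tau_n\{B_\ell+o_P(1)\}$. The bounded difference $g(U_\ell)-g(u+\tau B_\ell)$ thus tends to 0 in probability. This includes the case $\tau=\infty$, because $B_\ell$ has a fixed law with no atom at 0. Consequently,

$$E_x\{g(U_\ell)\varepsilon_0\varepsilon_\ell\}\to E\{g(u+\tau B_\ell)\eta_0\eta_\ell\}=r\gamma_r(\ell)\,Eg(u+\tau\sqrt\ell Z).$$

For $\ell=0$, the limit is $r\gamma_r(0)g(u)$. Dominated convergence in (A.3) finishes the proof. ∎

*Proof of part (b).* By Lemma A.1, $S_n$ converges in probability to the positive definite matrix $p(x_0)S$. The estimator thus exists with probability tending to 1. Moreover,

$$\xi_n=\frac{\sigma_0^r\Delta^{r/2-1}}{(Nh)^{1/2}}\,e_1^TS_n^{-1}G_n(vK),\qquad \tilde\xi_n=\frac{\sigma_0^r\Delta^{r/2-1}}{(Nh)^{1/2}}\,\frac{G_n(K^*)}{p(x_0)}.$$

Since $V_r(k,\cdot)$ is continuous on the compact set $[0,\infty]$, it suffices to consider subsequences along which $\tau_n$ converges. Lemma A.2 gives $G_n(vK)=O_P(1)$, and hence $\xi_n-\tilde\xi_n=o_P(\lambda_n)$. With $g=K^*$, it gives (7). Formula (8) follows because the sum in (5) is empty if $k=1$ and tends to 0 if $\tau_n\to\infty$.

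*Proof of part (a).* By Lemma A.1, $\sum_i|w_i|\le C$ with probability tending to 1, and

$$M_j:=\sum_iw_iU_i^j=e_1^TS_n^{-1}A_n(u^jvK)=\kappa_j+o_P(1).$$

The definitions of $w_i$ and $K^*$ give $\sum_iw_iQ(U_i)=\int QK^*=Q(0)$ for every polynomial $Q$ of degree at most $q$. Also, $w_i=0$ unless $|U_i|\le C$. For any $\psi$ of class $C^s$ near $x_0$, Taylor's theorem therefore yields

$$\sum_iw_i\psi(X_{i\Delta})-\psi(x_0)=\sum_{q<j\le s}\frac{\psi^{(j)}(x_0)}{j!}\,h^jM_j+o_P(h^s). \tag{A.5}$$

For even $q$ we need $M_{q+1}$ more precisely. Let $R$ be the projection of $u^{q+1}$, in $L^2(K)$, onto the polynomials of degree at most $q$. By symmetry $R$ is odd, so both $R$ and $uR$ have degree at most $q$ and vanish at 0. The vector $g=(u^{q+1}-R)vK$ has integral 0, and $p$ is differentiable near $x_0$ because $\sigma^2$ is. The second part of Lemma A.1 gives

$$M_{q+1}=e_1^TS_n^{-1}A_n(g)=h\frac{p'(x_0)}{p(x_0)}\int(u^{q+2}-uR)K^*+o_P(h)=h\frac{p'(x_0)}{p(x_0)}\,\kappa_{q+2}+o_P(h).$$

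For either parity of $q$, (A.5) with $\psi=\theta_r$ and $s=d$ now reads

$$\sum_iw_i\theta_r(X_{i\Delta})-\theta_r(x_0)=\beta h^d+o_P(h^d).$$

By Theorem 1, it remains to show that $\Delta^k\delta_n$ is absorbed by the remainders in (6), where $\delta_n=\sum_iw_iD(X_{i\Delta})-D(x_0)$. The function $\mathcal Lf_x(y)$ is $\mu(y)$ or $\sigma^2(y)+2(y-x)\mu(y)$. Applying $\mathcal L^k$ and setting $y=x$ shows that $D$ is a polynomial in the derivatives of $\theta_r$ up to order $2k$ and those of the other coefficient up to order $2k-1$. Hence $D$ is of class $C^s$ with $s=\max(2,d-2k)$.

If $d=2$, then (A.5) gives $\delta_n=O_P(h^2)$, so $\Delta^k\delta_n=o_P(h^d)$. Otherwise $d\ge4$ and $s\le q$, so (A.5) gives $\delta_n=o_P(h^s)$. Since $s(k+1)\ge s+2k\ge d$, we have, for $h\le1$,

$$\Delta^kh^s\le\Delta^{k+1}+h^{s(k+1)}\le\Delta^{k+1}+h^d .$$

This proves (6). ∎

### A.4 Details for Section 3.2

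Take $K$ continuous, $g(u)=uK(u)$, and $h=1/T$, where $T=N\Delta$. Let $T\to\infty$ so slowly with $n$ that $nh^3\to\infty$ and the Riemann sum $A_n(g)$ differs from the left side of (A.2) by $o_P(h)$. Path continuity makes this possible. Since $nh^3\sim h^2/\Delta$, we then have $\Delta=o(h^2)$.

Here $m(x)=x(e^{-\Delta}-1)/\Delta$, so $b_n=-hA_n(g)\{1+o_P(1)\}/p(0)$. By symmetry $\bar f=0$, and (A.2) gives

$$A_n(g)/h=-\int_0^T\phi'(X_t)\,dW_t+o_P(1).$$

The functions $u\mapsto\phi'(hu)$ have a common bounded support and converge uniformly to $H(u)=2\int_{-\infty}^ug$. The quadratic variation of the stochastic integral is thus

$$\frac1{Th}\int_0^TH(X_t/h)^2\,dt+o_P(1).$$

By the bound on time averages in the proof of Lemma A.1, this tends in probability to $p(0)\int H^2>0$. Brownian stochastic integrals whose quadratic variations converge in probability to a constant are asymptotically centered normal with that variance (Kutoyants 2004, chap. 1). Hence $b_n/h^2$ converges in law to $N\{0,\int H^2/p(0)\}$. ∎
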